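# The Range of the Conditional Finite-State Predictability of a Noisy Individual Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional finite-state (FS) predictability $c(p,\mathbf x)$ of an individual binary sequence is the least error rate of FS predictors that see its past through a binary symmetric channel (BSC) with crossover probability $p$. Weissman, Merhav and Baruch proposed it as a complexity measure. They left open how it depends on $p$ and how it relates to the noise-free predictability. We determine all the shapes of the curve $c(\cdot,\mathbf x)$: a function on $[0,1/2)$ is a uniform limit of such curves if and only if it is an upper envelope of explicit three-parameter reverse water-filling curves. This yields an exact counterpart of Mrs. Gerber's Lemma for prediction. For example, noise of small rate $q$ can raise a predictability $\delta\in(0,1/2)$ by $(1+o(1))\sqrt{\delta q\ln(1/q)}$, and by no more. The characterization extends, in single-letter form, to any finite alphabet, any losses and any number of degraded invertible channels. For stationary sources, we solve the corresponding problem for three such channels and for any number of erasure levels.

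## 1 Introduction

Feder, Merhav and Gutman [3] defined the FS predictability $\pi(\mathbf x)$ of an individual sequence and showed that it can be attained universally. Weissman, Merhav and Baruch [12] extended this theory to predictors that observe the past through a BSC, and the stationary counterpart was developed in [11]. In Section 5 of [12], the resulting quantity $c(p,\mathbf x)$ was put forward as a refinement of $\pi(\mathbf x)=c(0,\mathbf x)$. The evidence was a pair of sequences with curves $1/4$ and $1/4+p/2$. The authors asked how the two measures are related, and raised the broader problem of characterizing the new one.

For entropy, the effect of a BSC is bounded sharply by Mrs. Gerber's Lemma [14]. Entropy determines prediction error only within an interval [2], however, and a single sequence has to serve all noise levels at once. Our purpose is to find which curves $p\mapsto c(p,\mathbf x)$ occur. The analogous question for Kolmogorov's structure function was answered in [9].

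The main contribution is an explicit answer, complete up to uniform approximation. It shows that only two laws restrict the curve. A noisier observer knows less about the next symbol, and he acquires information about the sequence at a rate that is no higher. The work lies in solving these constraints and in constructing sequences that meet them at every noise level simultaneously.

The closest earlier work is that of Gossner and Tomala [5], in the theory of repeated games. They characterized, by an entropy inequality, the long-run beliefs of two observers of a process. One sees the process itself and the other sees a deterministic function of each letter. The idea of using entropy from earlier blocks to conceal the law of later ones appears there. Here there is a continuum of observers, and the sequence is fixed before their noise is drawn. Our construction uses diagonal layering [4] in the form of sliding-window superposition coding [10]. That technique was designed to achieve communication rates. We use it to control *when* each observer decodes, and we prove that he can predict essentially nothing beyond what he has decoded.

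Even the monotonicity of $c(\cdot,\mathbf x)$ was left unsettled in [12], because a deterministic machine cannot add noise to its input. Randomized automata have since been shown to predict no better than deterministic ones [1]. We prove monotonicity along the way, but claim no novelty for it.

Section 2 fixes notation, and Section 3 relates sequences to stationary sources. Section 4 contains the main result and its consequences. Section 5 treats general alphabets and stationary sources, and Section 6 lists what remains open.

## 2 Notation Conventions

Logarithms are natural, $h$ is the binary entropy function, and $s*p=s(1-p)+(1-s)p$. For $p\in[0,1/2)$ and $s\in[0,1/2]$, let

$$i_p(s)=h(s*p)-h(p).$$

This function is concave and strictly increasing in $s$, and nonincreasing in $p$. The capacity of the BSC is $C_p=i_p(1/2)$. We write $Y_{<0}$ and $Y_{>0}$ for the past and future of a process.

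An *observer* is a pair $(W,\ell)$. Here $W$ is a memoryless channel between finite alphabets whose rows $W(\cdot|x)$, $x\in\mathcal X$, are linearly independent. The loss $\ell(x,\hat x)$ is real-valued, with finitely many predictions $\hat x$. The Bayes risk is

$$B(X|U)=E\min_{\hat x}E[\ell(X,\hat x)\mid U].$$

A *chain* is a tuple of finite-valued random variables $(X,U_1,\dots,U_L)$ in which each $U_{l+1}$ is a function of $U_l$. Given a chain and an observer, $Y$ denotes the output of $W$ with input $X$, conditionally independent of the $U_l$ given $X$.

## 3 Conditional Finite-State Predictability and Stationary Sources

Let $\mathbf Y$ be the output of $W$ with input $\mathbf x$. An FS predictor outputs $f(s_t)$ at time $t$ and updates its state by $s_{t+1}=g(Y_t,s_t)$. Following [12], put

$$c(\mathbf x)=\lim_{S\to\infty}\limsup_{n\to\infty}\ \min_{(f,g)\text{ with }S\text{ states}}\ \frac1n\sum_{t=1}^n\ell(x_t,f(s_t)).$$

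For a law $\mu$ on $\mathcal X^{\mathbb Z}$, put $c(\mu)=B(X_0|Y_{<0})$. For the BSC with Hamming loss, we write $c(p,\mathbf x)$ and $c(p,\mu)$. We call $c(\cdot,\mathbf x)$, on $[0,1/2)$, the *profile* of $\mathbf x$.

Let $\mathcal M(\mathbf x)$ be the set of stationary laws that are limits of the empirical block statistics of $x_1^n$ along some subsequence. The following lemma adapts arguments of [3] and [12], and is proved in Appendix A.

**Lemma 1** *For every observer:*

1. *Almost surely, $c(\mathbf x)=\max_{\mu\in\mathcal M(\mathbf x)}c(\mu)$.*
2. *If $\mu=\sum_i\lambda_i\mu_i$ is a finite mixture of laws that are invariant under a shift by $N$, then $c(\mu)=\sum_i\lambda_i c(\mu_i)$.*

**Theorem 2 ([8])** *A set of stationary laws equals $\mathcal M(\mathbf x)$ for some $\mathbf x$ if and only if it is nonempty, weakly closed and connected.*

Given stationary $\mu_1,\dots,\mu_m$, we can therefore choose $\mathbf x$ so that $\mathcal M(\mathbf x)$ is their convex hull. For every observer, this sequence satisfies

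$$c(\mathbf x)=\max_i c(\mu_i).\tag{1}$$

We shall also use the identity

$$I(X_0;Y_0|Y_{<0})=\lim_{n\to\infty}\tfrac1n I(X_1^n;Y_1^n)\tag{2}$$

for stationary inputs. Both sides equal the entropy rate of the output minus $H(Y_0|X_0)$. By data processing, this quantity cannot increase when the channel is degraded.

## 4 The Profile of a Binary Sequence

### A The Main Result

Fix $q\in[0,1/2)$, $a\in[0,1/2]$ and $\alpha\in[0,1]$. Let $A$ equal $1/2$ with probability $\alpha$, and $a$ otherwise. For $p\le q$, choose a level $\tau\in[0,1/2]$ such that $A_p=\min\{A,\tau\}$ satisfies $E\,i_p(A_p)=E\,i_q(A)$. Explicitly,

$$(1-\alpha)\,i_p(\min\{a,\tau\})+\alpha\, i_p(\tau)=(1-\alpha)\,i_q(a)+\alpha\, C_q.\tag{3}$$

A solution exists because $i_p(0)=0$ and $i_p\ge i_q$. It determines $A_p$ almost surely, because $i_p$ is strictly increasing. For $p>q$, put $A_p=A$. We call

$$\gamma(p)=E A_p,\qquad 0\le p<1/2,$$

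the *elementary curve* with parameters $(q,a,\alpha)$. The choice $q=0$ gives the constants.

**Theorem 3** *A function $\varphi$ on $[0,1/2)$ is a uniform limit of profiles if and only if it is the pointwise supremum of a nonempty family of elementary curves. Moreover:*

1. *For every $\mathbf x$ and $q\in[0,1/2)$, there is an elementary curve $\gamma$ with first parameter $q$ such that $\gamma\le c(\cdot,\mathbf x)$ and $\gamma(q)=c(q,\mathbf x)$.*
2. *Every elementary curve is a uniform limit of curves $c(\cdot,\mu)$ with $\mu$ stationary.*

*Discussion:* An elementary curve describes a sequence that carries a stream of messages at rate $E\,i_q(A)$. Each message is sent over several layers, one after another. Every observer with $p\le q$ eventually decodes it, but a less noisy observer does so sooner. He then knows the remaining layers before they are sent, and predicts better.

Envelopes arise because the limit superior in the definition of $c(p,\mathbf x)$ may be attained along different subsequences for different $p$. To test a given $\varphi$ at a point $q$, one only has to search over $\alpha$, since the requirement $EA=\varphi(q)$ then fixes the law of $A$.

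Passing to limits is unavoidable. If $c(q,\mathbf x)=1/2$, then some $\mu\in\mathcal M(\mathbf x)$ has i.i.d. fair outputs. Since the channel is invertible, $\mu$ is itself i.i.d. fair, and $\pi(\mathbf x)=1/2$. Thus the curves with $\alpha=1$ and $q>0$ are approached but never attained.

The proof uses two auxiliary results. The first is proved in Appendix A.

**Lemma 4** *Every elementary curve is nondecreasing, and for $p<p'$,*

$$(1-2p)^2[\gamma(p')-\gamma(p)]^2\le(\gamma(p')*p)\,[h(p')-h(p)].\tag{4}$$

The second is the coding theorem behind all our constructions. It is proved in Appendix B. Given a chain and rates $r_1,\dots,r_L\ge0$, put $R_v=\sum_{l>v}r_l$. For a channel $W$, let

$$J_0=0,\qquad J_l=I(X;Y|U_l),\qquad J^*=\min_{0\le v\le L}(R_v+J_v).$$

Note that $J_l$ is nondecreasing in $l$.

**Theorem 5** *For every chain, rates, finite set of observers and $\varepsilon>0$, there is a stationary $\mu$, with one-letter marginal equal to the law of $X$, such that the following hold for each observer and each $1\le u\le L$:*

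1. *If $J_u\ge J^*$, then $c(\mu)\le B(X|U_u)+\varepsilon$.*
2. *If $J_u=J^*$, then also $c(\mu)\ge B(X|U_u)-\varepsilon$.*

### B Proof of Theorem 3

*Proof of the first item.* Let

$$\kappa_p(s)=-i_p''(s)=\frac{4(1-2p)^2}{1-(1-2p)^2(1-2s)^2}.$$

For $p<q$, the ratio $\kappa_p/\kappa_q$ decreases on $(0,1/2]$. Since $i_p(0)=i_p'(1/2)=0$, every random variable $e\in[0,1/2]$ satisfies

$$E\,i_p(e)=\int_0^{1/2}\kappa_p(s)\,E\min\{e,s\}\,ds.\tag{5}$$

By Lemma 1, choose $\mu\in\mathcal M(\mathbf x)$ with $c(q,\mu)=c(q,\mathbf x)$, and call this value $c$. Let $\Pi_p=\Pr\{X_0=1|Y_{<0}\}$ at noise level $p$, and put

$$e_p=\min\{\Pi_p,1-\Pi_p\},\qquad F_p(s)=E\min\{e_p,s\}.$$

Each $F_p$ is concave and nondecreasing, with $F_p(0)=0$, $F_p(s)\le s$ and $F_p(1/2)=c(p,\mu)$.

For $p<p'$, generate the output at level $p'$ by adding noise to the output at level $p$. Then $\Pi_{p'}$ is a conditional expectation of $\Pi_p$. Jensen's inequality and (2) give, respectively,

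$$F_p\le F_{p'},\qquad E\,i_p(e_p)\ge E\,i_{p'}(e_{p'}).\tag{6}$$

These relations hold for every stationary source. In particular, $c(\cdot,\mu)$ is always nondecreasing.

We next replace $e_q$ by a two-valued variable. For $\alpha\in[0,2c]$, let

$$G_\alpha(s)=\min\{s,\ c-\alpha(1/2-s)\}.$$

This equals $E\min\{A,s\}$ for the variable $A$ with mean $c$ and $a=(c-\alpha/2)/(1-\alpha)$, where we take $a=1/2$ if $\alpha=1$. We have $G_0\ge F_q\ge G_{2c}$. Hence some $G=G_\alpha$ satisfies

$$\int_0^{1/2}\kappa_q\,(G-F_q)=0,\qquad\text{that is,}\qquad E\,i_q(A)=E\,i_q(e_q).\tag{7}$$

The difference $G-F_q$ is nonnegative on $[0,a]$, convex on $[a,1/2]$, and zero at $1/2$. It is therefore nonnegative to the left of some $s_0$ and nonpositive to its right. We may take $s_0>0$, since otherwise (7) forces the difference to vanish.

For any $\tau$, the function $\psi=(\kappa_p/\kappa_q)1_{(0,\tau]}$ is nonincreasing when $p<q$. Thus $(\psi-\psi(s_0))(G-F_q)\ge0$. Integrating against $\kappa_q$ and using (7) gives

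$$\int_0^\tau\kappa_p\,(G-F_q)\ge0.\tag{8}$$

Let $\gamma$ have parameters $(q,a,\alpha)$. For $p<q$, choose $\tau$ with $G(\tau)=c(p,\mu)$, which is possible because $c(p,\mu)\le c$. By (5)–(8),

$$\begin{aligned}
E\,i_p(\min\{A,\tau\})&=\int_0^\tau\kappa_pG+c(p,\mu)\int_\tau^{1/2}\kappa_p\\
&\ge\int_0^\tau\kappa_pF_q+c(p,\mu)\int_\tau^{1/2}\kappa_p\\
&\ge\int_0^{1/2}\kappa_pF_p\ \ge\ E\,i_q(e_q)\ =\ E\,i_p(A_p).
\end{aligned}$$

Both $\min\{A,\tau\}$ and $A_p$ are truncations of $A$, so the first is at least the second almost surely. Hence $\gamma(p)\le c(p,\mu)$. For $p\ge q$, we have $\gamma(p)=c\le c(p,\mu)$. Finally, $c(p,\mu)\le c(p,\mathbf x)$ by Lemma 1.

*Proof of the second item.* By Lemma 4, choose $0=p_1<\dots<p_L=q$ so that consecutive values of $\gamma$ differ by at most $\varepsilon$. Since $A_{p_1}\le\dots\le A_{p_L}=A\le1/2$, we can choose bits $Z_1,\dots,Z_L$, independent given $A$, such that $Z_1\oplus\dots\oplus Z_l$ is conditionally Bernoulli$(A_{p_l})$ for each $l$. Put

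$$X=Z_1\oplus\dots\oplus Z_L,\qquad U_l=(A,Z_{l+1},\dots,Z_L).$$

Take $r_L=R=E\,i_q(A)$ and all other rates zero. At noise level $p_l$,

$$B(X|U_l)=\gamma(p_l),\qquad J_l=R,\qquad J^*=\min\{R,J_L\}=R.$$

Theorem 5 gives a stationary $\mu$ with $|c(p_l,\mu)-\gamma(p_l)|\le\varepsilon$ for all $l$. Always predicting $0$ shows that $c(p,\mu)\le\Pr\{X=1\}=\gamma(q)$ for every $p$. Both curves are nondecreasing, so they differ by at most $2\varepsilon$ on $[0,1/2)$.

*Proof of the characterization.* Let $\varphi$ be the supremum of a family of elementary curves. By Lemma 4, it is nondecreasing and continuous. It is also bounded, so $[0,1/2)$ can be cut into finitely many intervals on each of which it varies by at most $\varepsilon$. At each left endpoint, choose a curve of the family within $\varepsilon$ of $\varphi$. The maximum of these curves is within $2\varepsilon$ of $\varphi$ everywhere. The second item and (1) now give a profile within $3\varepsilon$ of $\varphi$.

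Conversely, suppose that $c(\cdot,\mathbf x_n)\to\varphi$, and fix $q$. Let $\gamma_n$ be the curves given by the first item, and pass to a subsequence along which their parameters converge. Any limit point of the levels in (3) solves the limiting equation. Thus $\gamma_n$ converges pointwise to an elementary curve, which lies below $\varphi$ and touches it at $q$. □

### C A Mrs. Gerber's Lemma for Predictability

For $p<q$, let $\Gamma_{p,q}(c)$ be the minimum of $\gamma(p)$ over elementary curves with first parameter $q$ and $\gamma(q)=c$. This is a minimum over the single parameter $\alpha\in[0,2c]$. Let $\Phi_q(\delta)$ be the largest $c$ for which $(\delta,c)$ is a limit of pairs $(\pi(\mathbf x),c(q,\mathbf x))$.

**Corollary 6** *Let $0\le p<q<1/2$.*

1. *Every profile is continuous and nondecreasing. The closure of the set of pairs $(c(p,\mathbf x),c(q,\mathbf x))$ is*
$$\{(\delta,c):\ \Gamma_{p,q}(c)\le\delta\le c\le1/2\}.$$
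2. *For $\delta=\pi(\mathbf x)$ and $c=c(q,\mathbf x)$,*
$$(c-\delta)^2\le c\,h(q),\qquad 2c\,C_q\le h(\delta).\tag{9}$$
3. *$\Phi_q(\delta)=1/2$ if and only if $h(\delta)\ge C_q$. Furthermore,*
$$\Phi_q(\delta)-\delta\sim\sqrt{\delta\,h(q)}\quad\text{as }q\to0,\text{ for fixed }\delta\in(0,1/2),$$
$$\Phi_q(\delta)\sim \frac{h(\delta)}{2C_q}\quad\text{as }\delta\to0,\text{ for fixed }q.$$

The threshold in the third item is the rate needed to simulate a uniform channel output [6].

*Proof:* The first item follows from Theorem 3 and Lemma 4. A pair in the stated region is obtained from the envelope $\max\{\gamma,\delta\}$, where $\gamma$ attains $\Gamma_{p,q}(c)$.

For the second item, take the curve that touches the profile at $q$, so that $\gamma(0)\le\delta$. The first inequality follows from (4). The second follows from concavity:

$$2c\,C_q\le E\,i_q(A)=E\,h(A_0)\le h(\delta).$$

For the third item, $c=1/2$ forces $A=1/2$, and then (3) reads $h(\gamma(0))=C_q$. The asymptotic upper bounds follow from (9), so it remains to match them.

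As $q\to0$, fix $a\in(0,\delta)$ and impose $(1-\alpha)a+\alpha\tau=\delta$, with $\tau$ near $1/2$. The curve $(q,a,\alpha)$ has $\gamma(0)\le\delta$ provided that

$$\alpha[\ln2-h(\tau)]\le h(q)-(1-\alpha)[h(a*q)-h(a)]=(1+o(1))\,h(q).$$

We have $\ln2-h(\tau)\sim2(1/2-\tau)^2$ and $\alpha\to(\delta-a)/(1/2-a)$. Hence we can obtain

$$\gamma(q)-\delta=\alpha(1/2-\tau)\sim\sqrt{\alpha h(q)/2}.$$

Now let $a\to0$, so that the limiting value of $\alpha$ tends to $2\delta$.

As $\delta\to0$, take $a=\tau=\delta$ and solve (3) at $p=0$ for $\alpha$. Since $i_q(\delta)=o(h(\delta))$, we get $\gamma(q)\ge\alpha/2\sim h(\delta)/(2C_q)$. □

## 5 General Alphabets, Channels and Losses

Consider observers $(W_k,\ell_k)$, $1\le k\le K$, where each $W_{k+1}$ is a degraded version of $W_k$. We write $Y^{(k)}$, $B_k$ and $c_k$ for the output, Bayes risk and predictability of observer $k$.

### A Individual Sequences

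**Theorem 7** *A vector $(c_1,\dots,c_K)$ lies in the closure of the set of vectors $(c_1(\mathbf x),\dots,c_K(\mathbf x))$ if and only if, for every $k$, there is a chain $(X,U_1,\dots,U_k)$ such that*

$$B_j(X|U_{\min\{j,k\}})\le c_j\quad\text{for all }j,\text{ with equality for }j=k,\tag{10}$$

$$I(X;Y^{(j)}|U_j)\ge I(X;Y^{(k)}|U_k)\quad\text{for all }j\le k.\tag{11}$$

*Every point in the relative interior of this region is attained exactly.*

*Proof:* Given $\mathbf x$ and $k$, choose $\mu\in\mathcal M(\mathbf x)$ with $c_k(\mu)=c_k(\mathbf x)$. Generate each output by degrading the preceding one. Put $X=X_0$, and let $U_j$ be the past of outputs $j,\dots,K$. The posterior of $X$ given $U_j$ is its posterior given $Y^{(j)}_{<0}$. Thus (10) follows from Lemma 1 and the nesting of the $U_j$, and (11) follows from (2).

Each quantity in (10) and (11) is the mean of a continuous function of a posterior. Apply Carathéodory's theorem to $U_k$, then to $U_{k-1}$ conditionally on each value of $U_k$, and so on. At each step, preserve the conditional law of $X$ and the conditional means of these functions. This gives a chain whose alphabet sizes are bounded in terms of $|\mathcal X|$ and $K$. By compactness, the conditions also hold on the closure.

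Conversely, for each $k$ apply Theorem 5 to the given chain, with $r_k=I(X;Y^{(k)}|U_k)$ and all other rates zero. Observer $j$ has $J^*=\min\{r_k,J_k\}\le J_{\min\{j,k\}}$, with equality when $j=k$. We obtain $\mu_k$ with $c_j(\mu_k)\le c_j+\varepsilon$ for all $j$, and $c_k(\mu_k)\ge c_k-\varepsilon$. Now use (1).

Finally, $\lambda\mathcal M(\mathbf x)+(1-\lambda)\mathcal M(\mathbf x')$ is closed and connected. By Theorem 2 and Lemma 1, the set of attained vectors is therefore convex. A convex set contains the relative interior of its closure. □

### B Stationary Sources

A stationary source cannot use different subsequences for different observers. Theorem 5 nevertheless gives exact answers in two cases. Let $\mathcal S$ be the closure of the set of vectors $(c_1(\mu),\dots,c_K(\mu))$ with $\mu$ stationary.

**Theorem 8**

1. *For $K=3$, $\mathcal S$ consists of the vectors $(B_k(X|U_k))_k$ over all chains $(X,V,U_1,U_2,U_3)$ with*
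$$I(V;Y^{(1)}|U_1)=I(V;Y^{(2)}|U_2)\ge I(V;Y^{(3)}|U_3).\tag{12}$$
2. *Let $K$ be arbitrary. Let $W_k$ be a fixed channel $W$ followed by an erasure channel that retains each symbol with probability $\rho_k$, where $1\ge\rho_1>\dots>\rho_K>0$. For a chain, put $\sigma_k=I(X;Y|U_k)$, with $Y$ the output of $W$. Then $\mathcal S$ consists of the vectors $(B_k(X|U_k))_k$ over all chains for which the polygonal line through $(0,0)$ and the points $(\rho_k,\rho_k\sigma_k)$ is concave and nondecreasing.*

*Proof:* In both converses, define $X$ and $U_k$ as in the proof of Theorem 7. The reduction to finite alphabets and the passage to the closure are also the same.

For the first item, let each output include the later ones, which changes no posterior. Write $I_k=I(X;Y^{(k)}|U_k)$. Pinsker's formula [7] states that the entropy rate of a stationary finite-valued pair $(\xi,\zeta)$ exceeds that of $\zeta$ by $H(\xi_0|\xi_{<0},\zeta_{-\infty}^{\infty})$. With $V=(Y^{(1)}_{<0},Y^{(2)}_{>0})$ and $V'=(Y^{(2)}_{<0},Y^{(3)}_{>0})$, it gives

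$$I_1-I_2=I(X;Y^{(1)}|Y^{(2)},V),$$

$$I_2-I_3=I(X;Y^{(2)}|Y^{(3)},V')\ge I(X;Y^{(2)}|Y^{(3)},V).$$

The inequality holds because $V'$ is a function of $V$, and both are independent of the present outputs given $X$. Substituting $I_k=I(V;Y^{(k)}|U_k)+I(X;Y^{(k)}|V)$ yields (12).

For the direct part, apply Theorem 5 with rates $(\ln|\mathcal X|,0,0,R)$, where $R=I(V;Y^{(1)}|U_1)$. Observer $k$ has

$$J^*=\min\{R+I(X;Y^{(k)}|V),\ I(X;Y^{(k)}|U_3)\},$$

which equals $I(X;Y^{(k)}|U_k)$ by (12).

For the second item, the set function $D\mapsto I(X_1^n;(Y_t)_{t\in D})$ is nondecreasing and submodular. Let $D$ contain each index independently with probability $\rho$. The mean of this function is nondecreasing and concave in $\rho$, since its first two derivatives are sums of averaged first and mixed second differences. After division by $n$, its value at $\rho_k$ tends to $\rho_k\sigma_k$ by (2). This proves the converse.

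For the direct part, let $s_k\in[0,\sigma_K]$ be the left slope of the polygonal line at $\rho_k$. Refine the chain so that each $s_k$ equals $I(X;Y|U)$ for one of its members $U$. Any value between those of two neighbors is obtained by revealing the finer neighbor on the toss of an independent coin. The coin is included in the new member and in all finer ones, and $(X,U_1)$ serves as the neighbor of value $0$.

Choose the rates so that an index $v$ of value $\sigma$ has

$$R_v=\max_j\rho_j(\sigma_j-\sigma).$$

This is possible because the right side is nonincreasing in $\sigma$ and vanishes at $\sigma_K$. For observer $k$, we have $R_v+\rho_k\sigma\ge\rho_k\sigma_k$, with equality at $\sigma=s_k$ by concavity. Thus $J^*=\rho_k\sigma_k=I(X;Y^{(k)}|U_k)$, and Theorem 5 applies. □

## 6 Conclusion and Future Directions

We have determined, up to uniform approximation, all the curves that the complexity measure of [12] can trace on $[0,1/2)$, and with them its sharp relation to the noise-free predictability. The same coding theorem settles the problem for any finite degraded family of invertible channels.

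Three questions remain open. The first is to describe the whole curve of a single stationary source under a BSC, for which Theorem 8 covers only three noise levels. The second is to decide which boundary points are attained exactly. The third is to treat channels that are not ordered by degradation, where Theorem 5 still applies but we have no matching converse.

## Appendix A

*Proof of Lemma 1:* By linear independence, there is a loss $\hat\ell$ with $\sum_yW(y|x)\hat\ell(y,\hat x)=\ell(x,\hat x)$, as in [12], [13]. Whenever $U-X-Y$ is Markov,

$$B(X|U)=E\min_{\hat x}E[\hat\ell(Y,\hat x)\mid U].\tag{A.1}$$

For each machine, the terms $\hat\ell(Y_t,f(s_t))-\ell(x_t,f(s_t))$ are bounded martingale differences. There are finitely many machines of each size. Hence, almost surely, $c(\mathbf x)$ may be computed from $\mathbf Y$ with the loss $\hat\ell$. By the strong law for finitely dependent variables, $\mathcal M(\mathbf Y)$ is almost surely the set of output laws of members of $\mathcal M(\mathbf x)$. Fix such a realization.

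Let $b_k(\mu)=B(X_0|Y_{-k}^{-1})$. Machines that store the last $k$ outputs show that $c(\mathbf x)\le\max_{\mathcal M(\mathbf x)}b_k$. The functions $b_k$ are continuous and decrease to $c(\cdot)$. By compactness, their maxima decrease to the maximum of $c(\cdot)$, which is attained.

For the reverse inequality, fix $\mu\in\mathcal M(\mathbf x)$ and $S$. Pass to a subsequence along which the statistics of $\mathbf Y$ tend to the output law of $\mu$, the best $S$-state machine is the same, and the joint statistics of $(Y_t,s_t)$ converge. The limit is stationary and obeys $s_{t+1}=g(Y_t,s_t)$. Therefore

$$\sum_{k=0}^{m-1}I(s_0;Y_0|Y_{-k}^{-1})=\sum_{k=0}^{m-1}I(s_k;Y_k|Y_0^{k-1})\le I(s_0;Y_0^{m-1})\le\ln S.$$

The summands converge to $I(s_0;Y_0|Y_{<0})$, which must then vanish. By (A.1), the limiting loss of the machine is at least $c(\mu)$.

For the second item, let $\nu_i$ and $\nu$ be the output laws. The density $d\nu_i/d\nu$ is invariant under the shift by $N$, and so is almost surely a function of $Y_{<0}$. Thus the conditional laws of $Y_0$ given $Y_{<0}$ under $\nu_i$ and $\nu$ agree $\nu_i$-almost surely. Now apply (A.1). □

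*Proof of Lemma 4:* It suffices to take $p<p'\le q$. Since $E\,i_{p'}(A_p)\le E\,i_p(A_p)=E\,i_{p'}(A_{p'})$, we have $A_p\le A_{p'}$.

For $0\le x\le y\le1/2$ with $y>0$, Taylor's formula gives

$$h(y)-h(x)\ge h'(y)(y-x)+\frac{(y-x)^2}{2y(1-y)}\ge\frac{(y-x)^2}{y}\left[\ln\frac{1-y}{y}+\frac1{2(1-y)}\right].$$

The bracket decreases to $1$ at $y=1/2$, so $(y-x)^2\le y[h(y)-h(x)]$. Apply this to $x=A_p*p$ and $y=A_{p'}*p$. By (3),

$$E[h(y)-h(x)]\le E[h(A_{p'}*p')-h(A_p*p)]=h(p')-h(p).$$

The Cauchy–Schwarz inequality now gives (4). □

## Appendix B

*Proof of Theorem 5.*

*Step 1: Layers.* Put $U_0=(X,U_1)$. Let $Z_l$ be a list of independent samples, one from each conditional law of $U_{l-1}$ given $U_l$. Take $U_L,Z_1,\dots,Z_L$ independent, and obtain $U_{l-1}$ as the entry of $Z_l$ indexed by $U_l$.

Now replace $U_l$ by $(U_L,Z_L,\dots,Z_{l+1})$, which does not change the posterior of $X$. Then $X$ is a function of $U_0$, the layer $Z_l$ is independent of $U_l$, and

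$$I(Z_l;Y|U_l)=J_l-J_{l-1}.$$

*Step 2: The source.* Fix $\eta\in(0,1)$ and $T>L$. A frame has $T$ blocks of length $n$, and total length $N=Tn$. The random code $\mathcal C$ consists of $N$ copies of $U_L$ and of one codebook for each block and layer. The words of layer $l$ consist of $n$ copies of $Z_l$. All these variables are independent.

The messages $m_1,\dots,m_T$ are independent. Each has $L$ parts, and part $l$ consists of $\lfloor(1-\eta)nr_l/\ln2\rfloor$ fair bits. Messages with nonpositive indices are fixed. The encoding rule is:

> In block $b$, layer $l$ uses the word indexed by parts $l,\dots,L$ of $m_{b-l+1}$.

The symbols $X_t$ are computed from $U_L$ and the layers, letter by letter. Averaged over $\mathcal C$, the resulting tuples are i.i.d. with the law of Step 1, even conditionally on the messages.

To define $\mu$, draw $\mathcal C$ once, concatenate frames with independent messages, and shift by a uniform phase. The result is stationary and has the required marginal. It is a finite mixture over codes and phases, so Lemma 1 gives

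$$c(\mu)=\frac1N\sum_{t=1}^N B(X_t|\mathcal H_t),\qquad\mathcal H_t=(\mathcal C,Y_1^{t-1}).\tag{B.1}$$

We now fix one observer.

*Step 3: Decoding.* Suppose that $v\le u$ and

$$R_v-R_j\le J_{\min\{j,u\}}-J_v\quad\text{for all }j>v.\tag{B.2}$$

We claim that, with probability tending to one as $n\to\infty$, parts $v+1,\dots,L$ of every $m_d$ with $d+u-1\le T$ can be recovered by the end of block $d+u-1$.

If $v=u$, these parts are empty. Otherwise, proceed by induction on $d$, assuming that the earlier decisions are correct. For $v<l\le u$, layer $l$ carries $m_d$ in block $d+l-1$. The higher layers of that block carry decoded parts of earlier messages, so $U_l$ is known throughout the block. Accept a candidate if, for every such $l$, its word $z$ satisfies

$$\sum_{t\text{ in block }d+l-1}\ln\frac{P(Y_t|z_t,U_{l,t})}{P(Y_t|U_{l,t})}\ge n(J_l-J_{l-1}-\beta),$$

where $\beta>0$ is small. The true candidate is accepted with probability tending to one, by the law of large numbers.

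Consider a false candidate whose highest wrong part is $j$. There are at most $e^{(1-\eta)n(R_v-R_j)}$ of these, and none unless $r_j>0$. Its words in layers $v+1,\dots,\min\{j,u\}$ are independent of one another, of the transmitted variables and of the outputs. Each of its likelihood ratios thus has conditional mean one. By Markov's inequality and (B.2), the candidate is accepted with probability at most

$$e^{-n(J_{\min\{j,u\}}-J_v-L\beta)}\le e^{-n(R_v-R_j-L\beta)}.$$

The union bound over these candidates is at most $e^{-n(\eta r_j-L\beta)}$, which tends to zero for small $\beta$. Summing over the finitely many $j$ and $d$ proves the claim.

*Step 4: The upper bound.* Suppose that $J_u\ge J^*$, and let $v$ attain the minimum defining $J^*$. If $v>u$, then $R_v+J_v\le J_u\le J_v$, so $I(U_u;Y|U_v)=J_v-J_u=0$. By (A.1), $B(X|U_u)=B(X|U_v)$, and we may replace $u$ by $v$. We therefore assume that $v\le u$.

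Condition (B.2) holds for $j\le u$ by the minimality of $v$. It holds for $j>u$ because $R_v\le J_u-J_v$.

The layers above $u$ in block $b$ carry only parts above $u$ of messages $m_d$ with $d\le b-u$. By Step 3, these are decoded before block $b$ begins. Hence $U_{u,t}$ can be recovered from $\mathcal H_t$ with error probability $o(1)$, uniformly in $t$. By (B.1),

$$c(\mu)\le B(X|U_u)+o(1).$$

*Step 5: The lower bound.* Suppose that $J_u=J^*$. Define $P_0=0$ and $P_l=\min\{P_{l-1}+r_l,\ J_l\}$. Then $P_L=J^*$, and the rates $r'_l=P_l-P_{l-1}$ lie in $[0,r_l]$.

Reveal all but $\lfloor(1-\eta)nr_l'/\ln2\rfloor$ bits of part $l$ of every message. What remains is the same code with rates $r_l'$. It satisfies (B.2) with $v=0$ and $L$ in place of $u$, because $P_j\le J_j$. The hidden bits of $T-L+1$ messages can therefore be decoded.

The revealed bits are independent of the outputs given the inputs and the code, so conditioning on them cannot increase $I(X_1^N;Y_1^N|\mathcal C)$. Fano's inequality gives

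$$\frac1N I(X_1^N;Y_1^N|\mathcal C)\ge J^*-\xi-o(1),\qquad\xi=(\eta+L/T)\ln|\mathcal X|.$$

Adding $H(Y|X)$ to both sides and using $J^*=J_u$, we obtain

$$\frac1N\sum_t H(Y_t|\mathcal H_t)\ge H(Y|U_u)-\xi-o(1).$$

By Step 4 and Fano's inequality, $H(U_{u,t}|\mathcal H_t)=o(1)$ uniformly in $t$. Consequently,

$$\frac1N\sum_t I(\mathcal H_t;Y_t|U_{u,t})\le\xi+o(1).$$

Pinsker's inequality, (A.1) and (B.1) now yield

$$c(\mu)\ge\frac1N\sum_tB(X_t|\mathcal H_t,U_{u,t})\ge B(X|U_u)-\|\hat\ell\|_\infty\sqrt{2\xi+o(1)}.$$

There are finitely many observers. Choosing $\eta$ small, $T$ large and then $n$ large completes the proof. □
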